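# The Price of Independence in α-Fair Markov Games: Exact Horizon Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair multi-agent methods such as α-fair HATRL maximize a concave welfare function over independent stationary policies and aim at Nash equilibria. For the utilitarian objective, the best such equilibrium is globally optimal. We determine how much of this guarantee survives under α-fairness. Fix the number $n\ge2$ of agents, let $H=1/(1-\gamma)$, and measure welfare by the equally distributed equivalent return. Consider the ratio between the optimal welfare and that of the best independent stationary policy, in the worst case over finite Markov games with nonnegative rewards and over the positive offset in the objective. As $H\to\infty$, this ratio tends to $n^{\alpha/(1-\alpha)}$ for $\alpha<1$. It is $\Theta(H^{(n-1)(n+2)/(2n)})$ for $\alpha=1$ and $\Theta(H^{\,n(1-(1-1/n)^{n-1})})$ for every $\alpha>1$. We also find the exact exponents when only $m\ge2$ of the agents act. For $m=2$ and $n$ a power of two, both equal $\log_2n$. The lower bounds come from fully observed games with $2n$ states and apply to every algorithm that outputs independent stationary policies. The upper bounds do not depend on the numbers of states and actions.

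## 1 Introduction

Sharing a resource fairly often requires a lottery. A central planner can draw the lottery and announce the outcome, but agents that randomize separately may disagree on it. If their policies are also stationary, they draw again whenever a state is revisited, so the risk of disagreement accumulates. Utilitarian Multi-Agent Reinforcement Learning (MARL) with full observation avoids this problem, because some deterministic joint policy is optimal.

Xu, Lemlouma, Bonnin and Braud [1] recently combined α-fairness [2] with Heterogeneous-Agent Trust Region Learning (HATRL [3]). Their algorithm searches over independent stationary policies, and its stated guarantees are monotonic improvement and Nash limit points. The natural next step is a guarantee on the welfare that is reached. We ask how strong such a guarantee could be for *any* algorithm using this policy class, even one that always finds the best equilibrium.

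Earlier work approaches this question from three directions.

- **Adversarial team games.** The *price of uncorrelation* measures the value of shared randomness. It equals $k^{m-1}$ in normal form for $m$ teammates with $k$ actions [4], and has also been studied in extensive form [5]. Qualitative objectives without shared randomness are treated in [6]. The normal-form example transfers to our setting for $\alpha\ge1$, but its ratio does not grow with the horizon.
- **Cooperative control.** Correlation helps finite-memory controllers under partial observation [7], and its absence can destroy strong duality in constrained problems [8, 9]. These works exhibit gaps without determining their worst-case size.
- **Convex Markov games.** This model covers fair objectives, and existence and learning of equilibria have been studied [10, 11].

To our knowledge, no previous result gives the worst-case dependence of the welfare loss on the discount factor.

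Our contributions are three-fold. First, we construct games in which, for $\alpha\ge1$ and a small offset, every independent stationary policy loses a power of $H$ whose exponent is linear in $n$. Second, we prove that our exponents are optimal among all finite Markov games, for every number $m\ge2$ of acting agents. This is the main technical step: an arbitrary game, with cycles and chance moves, is never worse in exponent than a tree. Third, we derive the consequences for a growing population and for a fixed offset.

## 2 Preliminaries

This section recalls the model of [1] and defines the quantity that we study. None of our proofs relies on the theorems of [1].

### 2.1 Notations

For $u\in\mathbb R_{>0}^n$ and $\alpha\ge0$, write
$$\mathsf M_\alpha(u)=\Big(\frac1n\sum_ju_j^{1-\alpha}\Big)^{1/(1-\alpha)}\quad(\alpha\ne1),\qquad \mathsf M_1(u)=\Big(\prod_ju_j\Big)^{1/n}.$$
The binary entropy is $\mathrm{ent}(p)=-p\ln p-(1-p)\ln(1-p)$. Trees are finite and rooted. A tree is *binary* if every internal node has exactly two children.

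### 2.2 General-Sum Markov Games and Policy Classes

A Markov game has $n$ agents, finite state and action sets, a transition kernel $P$, an initial distribution $\rho_0$, rewards $r_j(s,\vec a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Its horizon is $H=1/(1-\gamma)$. The return of agent $j$ is
$$V_j^{\vec\pi}(s_0)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_j(s_t,\vec a_t)\Big].$$

We fix $m$ with $2\le m\le n$. Agents $1,\dots,m$ are the *acting agents*, and the others have a single action. The unrestricted model is $m=n$.

As in [1], policies see a contextualized state, consisting of the current state and the initial state. We compare two classes.

- $\Pi_{\rm cor}$ contains all stationary joint policies. They achieve every return vector attainable with memory and shared randomness (Appendix A.1).
- $\Pi_{\rm ind}\subseteq\Pi_{\rm cor}$ contains the independent policies $\vec\pi(\vec a\mid s)=\prod_i\pi^i(a^i\mid s)$. All iterates of α-fair HATRL lie in this class.

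### 2.3 α-Fair Welfare and the Price of Independence

Let $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\neq1$ and $U_1=\ln$. For an offset $\nu>0$, the objective of [1] is
$$J(\vec\pi)=\mathbb E_{s_0\sim\rho_0}\Big[\sum_{j=1}^nU_\alpha\big(\nu+V_j^{\vec\pi}(s_0)\big)\Big].$$
Since $J$ may be negative, we take ratios of the equally distributed equivalent $W=U_\alpha^{-1}(J/n)$, which ranks policies exactly as $J$ does. With a single initial state, $W(\vec\pi)=\mathsf M_\alpha(\nu+V^{\vec\pi})$.

**Definition 2.1.** The *price of independence* is
$$\mathrm{PoI}_\alpha(n,m,H;\nu)=\sup_{\text{games}}\frac{\max_{\Pi_{\rm cor}}W}{\max_{\Pi_{\rm ind}}W},\qquad \mathrm{PoI}_\alpha(n,m,H)=\sup_{\nu>0}\mathrm{PoI}_\alpha(n,m,H;\nu),$$
where the games have $n$ agents, $m$ acting agents and horizon $H$.

A maximizer of $J$ on $\Pi_{\rm ind}$ is a Nash equilibrium in the sense of [1]. The price of independence is therefore the worst-case loss of the *best* Nash equilibrium. Taking the supremum over $\nu$ is equivalent to fixing $\nu$ and allowing any reward bound $R_{\max}$.

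## 3 Independent Stationary Policies with Fair Objective

We first define the exponents through a minimax problem on trees. We then turn trees into hard games, and finally show that no game has a larger exponent.

### 3.1 Trees and Tolls

**Definition 3.1.** Consider a tree whose leaves are the $n$ agents. A *schedule* selects, at each internal node $v$, a favoured child and a number $\xi_v\in[0,1]$. The edge to the favoured child has toll $1-\xi_v$. Every other edge out of $v$ has toll $1+(m-1)\xi_v$. The toll $\lambda_j$ of agent $j$ is the sum of the tolls from the root to leaf $j$.

A toll $\lambda$ will represent a loss by a factor $H^\lambda$. At $\xi_v=0$ the agents randomize freely, and all branches lose a factor $H$. At $\xi_v=1$ they almost always agree on one branch. That branch loses nothing, and the others lose $H^m$.

**Definition 3.2.** For fixed $m$, set $\theta_1(1)=\theta_\infty(1)=0$ and
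$$\theta_1(n)=\frac1n\max_{a,b}\big\{a\,\theta_1(a)+b\,\theta_1(b)+\min(n,mb)\big\},$$
$$\theta_\infty(n)=\max_{a,b}\Big\{1+\Big(1-\frac1m\Big)\theta_\infty(a)+\frac1m\theta_\infty(b)\Big\}.$$
The maxima range over integers $a\ge b\ge1$ with $a+b=n$. We omit the argument $n$ when it is clear.

**Lemma 3.1.**

*(a) Every tree with $n$ leaves has a schedule with $\frac1n\sum_j\lambda_j\le\theta_1$, and a schedule with $\max_j\lambda_j\le\theta_\infty$.*

*(b) For each $\star\in\{1,\infty\}$ there are a binary tree with $n$ leaves and positive weights $\omega_j$ summing to one such that every schedule satisfies $\sum_j\omega_j\lambda_j\ge\theta_\star$. For $\star=1$ the weights are uniform.*

The proof is in Appendix B.1. The next lemma evaluates the exponents.

**Lemma 3.2.** *If $m=n$, then*
$$\theta_1=\frac{(n-1)(n+2)}{2n},\qquad\theta_\infty=n\Big(1-\big(1-\tfrac1n\big)^{n-1}\Big).$$
*For every $m$ we have $\theta_\infty\le n-1$ and, with $\chi=\mathrm{ent}(1/m)$,*
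$$\frac{\ln n-\ln(m-1)}{\chi}-m\le\theta_1\le\theta_\infty\le\frac{\ln n}{\chi}.$$
*If $m=2$ and $n$ is a power of two, then $\theta_1=\theta_\infty=\log_2n$.*

The proof is in Appendix B.2. Some values for $m=n$ follow.

| $n$ | 2 | 3 | 4 | 5 | $n\to\infty$ |
|---|---|---|---|---|---|
| $\theta_1$ | 1 | 5/3 | 9/4 | 14/5 | $\sim n/2$ |
| $\theta_\infty$ | 1 | 5/3 | 37/16 | 369/125 | $\sim(1-1/\mathrm e)\,n$ |

### 3.2 Tree Games

The hard games model a common project that advances slowly and is ruined by one disagreement.

**Definition 3.3.** Fix a binary tree whose leaves are the agents, a number $\delta\in(0,1)$ and rewards $r_1,\dots,r_n\in(0,1]$. The *tree game* has $2n$ states: the nodes of the tree and an absorbing sink. It starts at the root.

- At an internal node, each acting agent names one of the two children.
- If all name the same child, the game moves there with probability $\delta$ and otherwise stays in place. If they disagree, it moves to the sink.
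- Leaf $j$ is absorbing and pays $r_j$ per step to agent $j$. All other rewards are zero.

**Lemma 3.3.** *Let $L=1/(1-\gamma(1-\delta))$, let $d_j$ be the depth of leaf $j$, and put $M_j=r_jH(\gamma\delta L)^{d_j}$. Some policy in $\Pi_{\rm cor}$ gives $V_j=M_j/n$ for all $j$. For every policy in $\Pi_{\rm ind}$ there is a schedule such that $V_j\le M_jL^{-\lambda_j}$ for all $j$.*

The proof is in Appendix B.3.

### 3.3 Theoretical Analysis

A general game need not resemble a tree. One agent may depend on a long cycle through a state where another needs a different action, so randomizing there can destroy returns elsewhere. The following theorem shows that such interactions never increase the exponent.

**Theorem 3.4.** *Let $K=(2n)^{9n}$. Fix a game with $2\le m\le n$ acting agents and an initial state, and let $v$ be the return vector of any policy in $\Pi_{\rm cor}$.*

*(a) Some policy in $\Pi_{\rm ind}$ satisfies $V_j\ge v_j/(KH^{\theta_\infty})$ for all $j$.*

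*(b) Some policy in $\Pi_{\rm ind}$ satisfies $V_j\ge\eta_jv_j$ for all $j$, where $\eta_j\in(0,1]$ and $\mathsf M_1(\eta)\ge1/(KH^{\theta_1})$.*

The proof is in Appendix B.4. We describe the correlated policy by a flow and deform this flow until disagreements become affordable. At each moment, the states split into strongly recurrent groups, called traps, which are connected by a tree. A schedule on this tree gives a feasible direction of deformation. The tree may change along the way, but Lemma 3.1 bounds the rate of loss throughout.

Three ingredients have classical origins: sparse optimal policies for constrained MDPs [12], max-balanced graphs [13], and the comparison of Markov chains through flows across cuts [14]. We prove the versions that we use.

We can now state the main result.

**Theorem 3.5.** *Let $2\le m\le n$, $H>1$ and $K=(2n)^{9n}$.*

- *If $0\le\alpha<1$, then $\mathrm{PoI}_\alpha(n,m,H)\le n^{\alpha/(1-\alpha)}$, with equality in the limit $H\to\infty$.*
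- *If $\alpha=1$, then $\frac1nH^{\theta_1}\le\mathrm{PoI}_\alpha(n,m,H)\le KH^{\theta_1}$.*
- *If $\alpha>1$, then $\frac1nH^{\theta_\infty}\le\mathrm{PoI}_\alpha(n,m,H)\le KH^{\theta_\infty}$.*

The proof is in Appendix B.5. The first upper bound is a standard comparison of means, included to locate the transition. Below $\alpha=1$, neglecting all agents but one costs a bounded factor. From $\alpha=1$ on, every agent must be served when $\nu$ is small, and the horizon enters.

## 4 Practical Regimes

### 4.1 Many Agents

The bounds also give the joint dependence on $n$ and $H$.

**Corollary 4.1.** *For $\alpha\ge1$, $n\ge2$ and $H>1$,*
$$\ln\mathrm{PoI}_\alpha(n,n,H)=\Theta\big(n\ln(nH)\big),$$
*with absolute constants. The factor $K$ in Theorem 3.5 cannot be replaced by $n^{o(n)}$.*

### 4.2 Fixed Offset

With rewards in $[0,1]$, the offset limits the loss, because $W$ always lies in $[\nu,\nu+H]$.

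**Corollary 4.2.** *Let $2\le m\le n$ and $H\ge2$.*

*(a) There is a game with $2n$ states and rewards in $\{0,1\}$ in which a correlated policy gives every agent at least $3^{1-n}H/n$, while every independent stationary policy gives some agent at most $H(2/H)^{\theta_\infty}$.*

*(b) For $\alpha>1$, $\mathrm{PoI}_\alpha(n,m,H;\nu)=\Theta(\min\{H^{\theta_\infty},\,1+H/\nu\})$, with constants depending only on $n$ and $\alpha$.*

*(c) For fixed $n$ and $\nu$, $\mathrm{PoI}_1(n,m,H;\nu)=\Theta(H^{1-1/n})$ as $H\to\infty$.*

Both corollaries are proved in Appendix B.6. For $n\ge3$ we have $\theta_\infty\ge3/2$. In the games of (a), the smallest return under independent play then tends to zero as $H$ grows, while correlation gives everyone a return of order $H$.

## 5 Discussions and Limitations

The lower bounds concern the policy class. Better critics, penalties or update orders cannot remove them, and they remain valid for the soft policies assumed in [1]. The upper bounds are existence results for the full class $\Pi_{\rm ind}$. We do not claim that α-fair HATRL attains them. Xu et al. report degraded training for $\alpha>1$. Our threshold is also at $\alpha=1$, but it is a worst-case statement and does not establish the cause of their observation.

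The horizon dependence disappears if each agent may keep a private random label for the whole episode, by the normal-form argument. A Pareto-optimal return vector lies on the boundary of a polytope in $\mathbb R^n$, so it is a mixture of at most $n$ deterministic policies, with weights $q_l$. Let each acting agent select policy $l$ once, with probability proportional to $q_l^{1/m}$. All select $l$ with probability $q_l/(\sum_kq_k^{1/m})^m\ge q_l/n^{m-1}$. Adding such a label to the context of [1] therefore caps the loss at $n^{m-1}$.

Two questions remain. We have not determined the best factor in front of $H^\theta$, which could be much smaller than $K$ when $m\ll n$. For $\alpha=1$, we have not determined the interpolation between a fixed offset and a vanishing one.

## 6 Conclusion

We determined the exact horizon exponent of the worst-case welfare loss of independent stationary policies, for all $\alpha\ge0$ and $2\le m\le n$. The exponent is zero below proportional fairness. When all agents act, it is about $n/2$ at proportional fairness and about $(1-1/\mathrm e)n$ above it. A horizon-free welfare ratio for $\alpha\ge1$ thus requires restrictions on the game or a richer policy class than that of α-fair HATRL.

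## A Preliminaries

### A.1 Assumptions and Definitions

Both policy classes may use a separate stationary policy for each initial state. Moreover, $W$ is a monotone, homogeneous mean of the welfare values of the initial states. It therefore suffices to prove upper bounds for a single initial state $s_0$, which we assume from now on.

We use two standard facts.

**Occupancy measures** [15, Chapter 3]. The discounted occupancy measures of all joint policies, including history-dependent ones, form the polytope
$$x\ge0,\qquad\sum_{\vec a}x(s,\vec a)=\mathbf 1_{\{s=s_0\}}+\gamma\sum_{s',\vec a}x(s',\vec a)P(s\mid s',\vec a).\tag{1}$$
Each point is realized by the stationary policy $\vec\pi(\cdot\mid s)\propto x(s,\cdot)$, with $V_j=\langle x,r_j\rangle$. Vertices are realized by deterministic policies, which lie in $\Pi_{\rm ind}$.

**Flow decomposition.** A nonnegative source–sink flow on at most $Q$ edges is a sum of at most $Q$ positively weighted source–sink paths and directed cycles. A circulation needs only cycles.

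Directed graphs may have loops and parallel edges, and a loop counts as a cycle. Given edge weights $f$, a *supporting cycle* of an edge $e$ is a directed cycle through $e$ whose edges all have weight at least $f(e)$.

A *bundled graph* is a finite directed graph with a finite set of *bundles*. Each bundle is located at one vertex, and each edge belongs to exactly one bundle, located at its tail. A bundle may be empty.

### A.2 Preliminary Results

**Lemma A.1.** *For every achievable return vector $v$, there is a solution $x$ of (1) with returns at least $v$ such that $\sum_s(k_s-1)\le n-1$. The sum is over states of positive occupancy, and $k_s$ counts the joint actions with $x(s,\vec a)>0$.*

*Proof.* Add the equations $\langle x,r_j\rangle=v_j$ for $j<n$ to (1), and take a vertex maximizing $\langle x,r_n\rangle$. The columns in its support are linearly independent. They vanish outside the $n-1$ added rows and the rows of states with positive occupancy. Counting these rows gives the claim. ∎

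The next lemma lets us protect one bundle while giving preference to at most one joint action per state.

**Lemma A.2.** *Consider a bundled graph with positive edge weights $f$ in which every edge has a supporting cycle. For each bundle $b^*$ there is a set $D\ni b^*$ of bundles, at most one per vertex, with the following property. Every edge $e$ of a bundle in $D$ has a supporting cycle on which all edges of weight exactly $f(e)$ belong to bundles in $D$.*

*Proof.* Let $Q$ bound the numbers of edges and bundles. Choose a supporting cycle $C_e$ for each edge. For an integer $p\ge1$, the circulation $F_p=\sum_ef(e)^p\mathbf 1_{C_e}$ satisfies
$$f(e)^p\le F_p(e)\le Qf(e)^p,\tag{2}$$
because $e\in C_{e'}$ implies $f(e')\le f(e)$.

Consider the cone of vectors $z\ge0$, indexed by bundles, such that multiplying $F_p$ by $z_b$ on each bundle $b$ gives a circulation. It contains the all-ones vector. By Carathéodory's theorem, this vector is a sum of at most $Q$ vectors on extreme rays. One of them, $z^{(p)}$, satisfies $z^{(p)}\le1$ and $z^{(p)}_{b^*}\ge1/Q$.

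Let $X$ be the set of vertices carrying a bundle in the support of $z^{(p)}$. By conservation, all edges of these bundles end in $X$. Restricted to the support, the conservation equations thus consist of $|X|$ rows that sum to zero, and have rank at most $|X|-1$. On an extreme ray the kernel is one-dimensional, so the support has at most $|X|$ elements. Hence it has one bundle per vertex of $X$.

Pass to a subsequence on which the support is constant and $(z_b^{(p)})^{1/p}\to\bar z_b\in[0,1]$ for all $b$. The set $D=\{b:\bar z_b=1\}$ contains $b^*$ and has at most one bundle per vertex.

Let $e$ belong to $b\in D$. Flow decomposition gives a cycle through $e$ on which every edge $e'$, in bundle $b'$, satisfies
$$z^{(p)}_{b'}F_p(e')\ge z^{(p)}_bF_p(e)/Q.$$
The same cycle occurs for infinitely many $p$. Taking $p$-th roots and using (2) gives $\bar z_{b'}f(e')\ge f(e)$. Thus $f(e')\ge f(e)$, and equality forces $b'\in D$. ∎

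**Lemma A.3.** *For $2\le m\le n$ and $H>1$, there is a game in which a correlated policy gives each agent $H/n$, while under every policy in $\Pi_{\rm ind}$ some $n-1$ agents have total return at most $1/2$.*

*Proof.* At the initial state, each acting agent names an agent. If all name $j$, agent $j$ receives $1$ and the state repeats. Otherwise the game enters a sink without reward. A common uniform choice gives everyone $H/n$.

For an independent policy, let $a_j=\prod_{i\le m}\pi^i(j)$, labelled so that $a_1$ is largest. Cauchy–Schwarz applied to $\pi^1,\pi^2$ gives $\sum_j\sqrt{a_j}\le1$. Squaring yields
$$1-\sum_ja_j\ge2\sum_{j\ge2}\sqrt{a_1a_j}\ge2\sum_{j\ge2}a_j.$$
Since $V_j=a_j/(1-\gamma\sum_ka_k)$, we obtain $\sum_{j\ge2}V_j\le1/2$. ∎

## B Independent Stationary Policies with Fair Objective

Write $N(k)=k\,\theta_1(k)$ and $E(k)=\theta_\infty(k)$.

### B.1 Proof of Lemma 3.1

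The function $E$ is nondecreasing. Indeed $E(2)=1>E(1)$, and inductively an optimal split $(a,b)$ of $k-1$ can be replaced by the split $(a+1,b)$ of $k$.

**(a)** We use induction on the number of nodes. If the root has one child, take $\xi=1$, which costs nothing. Otherwise let its subtrees have $n_1\ge\dots\ge n_d$ leaves, with $d\ge2$, and favour the first.

For the maximum toll, take $\xi=\min\{1,(E(n_1)-E(n_2))/m\}$. If $\xi=1$, all tolls are at most $E(n_1)\le E(n)$. Otherwise they are at most
$$1+\Big(1-\frac1m\Big)E(n_1)+\frac1mE(n_2)\le E(n_1+n_2)\le E(n).$$

For the total toll, put $S_i=n_1+\dots+n_i$ and $A_i=\min\{S_i,m(S_i-n_1)\}$. With the better of $\xi=0$ and $\xi=1$, the root contributes $A_d$ to $\sum_j\lambda_j$. We have $A_1=0$ and
$$A_i-A_{i-1}\le\min(S_i,mn_i)\le N(S_i)-N(S_{i-1})-N(n_i).$$
Summing gives $A_d+\sum_iN(n_i)\le N(n)$.

**(b)** Build each tree recursively from maximizing splits $(a,b)$ in Definition 3.2.

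For $\star=1$, the root's contribution to $\sum_j\lambda_j$ is affine in $\xi$. It equals $n$ at $\xi=0$ and is at least $mb$ at $\xi=1$. Induction gives $\sum_j\lambda_j\ge N(n)$.

For $\star=\infty$, multiply the weights in the subtree of size $a$ by $1-1/m$, and the others by $1/m$. The unfavoured subtree has weight at least $1/m$, so the weighted toll at the root is at least $1-\xi+m\xi/m=1$. Induction gives $\sum_j\omega_j\lambda_j\ge E(n)$. ∎

### B.2 Proof of Lemma 3.2

Put $q=1-1/m$. We show by induction that, for $k\le m$,
$$N(k)=\frac{(k-1)(k+2)}2,\qquad E(k)=m(1-q^{k-1}).$$
For $N$, we have $\min(k,mb)=k$, and convexity makes $b=1$ optimal. Thus $N(k)=N(k-1)+k$.

For $E$, the split $(a,b)$ has value $m-mq^a+1-q^{b-1}$. The claimed value exceeds this by $(mq^a-1)(1-q^{b-1})$. The difference vanishes at $b=1$, and is nonnegative because $q^a\ge1-a/m\ge1/m$.

For general $m$, monotonicity gives $E(n)\le1+E(n-1)$, so $\theta_\infty\le n-1$. Applying Lemma 3.1(a) to the tree of Lemma 3.1(b) with $\star=1$ gives $\theta_1\le\theta_\infty$. Gibbs' inequality states that $q\ln(a/n)+(1-q)\ln(b/n)\le-\chi$, so $E(n)\le(\ln n)/\chi$ by induction.

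For the lower bound, split $n\ge2$ into $b=\lceil n/m\rceil$ and $a=n-b\ge1$. Whichever part is larger,
$$N(n)\ge N(a)+N(b)+\min(n,ma,mb)\ge N(a)+N(b)+n-m.$$
Concavity of the entropy gives
$$n\ln n-a\ln a-b\ln b=n\,\mathrm{ent}(b/n)\le n\chi+\ln(m-1).$$
Hence $\Delta(n)=(n\ln n)/\chi-N(n)$ satisfies $\Delta(n)\le\Delta(a)+\Delta(b)+m+\ln(m-1)/\chi$. Since $\Delta(1)=0$, we get $\Delta(n)\le(n-1)(m+\ln(m-1)/\chi)$, as required.

Finally, for $m=2$, equal splits give $N(2^k)\ge k2^k$, which meets the upper bound. ∎

### B.3 Proof of Lemma 3.3

Put $\beta=\gamma(1-\delta)=1-1/L$. At an internal node, let $a$ and $b$ be the probabilities that all acting agents name the first and the second child. The discounted probability of passing to the first child is
$$\sum_{t\ge0}\big(\beta(a+b)\big)^t\gamma\delta a=\gamma\delta L\cdot\frac{a}{L(1-\beta(a+b))},\tag{3}$$
and symmetrically for the second. Thus $V_j$ equals $M_j$ times the product of the fractions in (3) along the path to $j$.

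A correlated policy can take $a+b=1$, with $a$ and $b$ proportional to the numbers of leaves below the children. The fractions are then $a$ and $b$, and $V_j=M_j/n$.

For an independent policy, the AM–GM inequality gives $a^{1/m}+b^{1/m}\le1$. Suppose $a\ge b$, and favour the first child. With $y=b^{1/m}\le1/2$,
$$1-a-b\ge1-(1-y)^2-y^2=2y(1-y)\ge y.$$
Therefore $1-\beta(a+b)\ge\max(1/L,y)$. Write this maximum as $L^{-\xi}$ with $\xi\in[0,1]$. Since $a\le1$ and $b\le L^{-m\xi}$, the two fractions are at most $L^{-(1-\xi)}$ and $L^{-(1+(m-1)\xi)}$. These choices define the schedule. ∎

### B.4 Proof of Theorem 3.4

We read discounting as termination with probability $1/H$ after each step.

**Step 1 (a small network).** Take $x$ from Lemma A.1, and let $R$ be the set of states with $k_s\ge2$. If $R$ is empty, the policy is deterministic and we are done. In general $|R|\le n-1$.

We build a bundled graph on $R\cup\{o,\dagger\}$, where $o$ is a source and $\dagger$ represents termination. The set $B_s$ of bundles at $s\in R$ consists of the pairs $b=(s,\vec a)$ with $x_b>0$. The source has one bundle $b_0$, with $x_{b_0}=1$. Thus $|B_s|\le n$, and there are at most $2n-1$ bundles.

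The *excursion* of $b=(s,\vec a)$ plays $\vec a$ at $s$, then follows the deterministic actions outside $R$ until it next reaches $R$ or terminates. The excursion of $b_0$ runs from $s_0$ until it first reaches $R$ or terminates, and is empty if $s_0\in R$.

Let $P_b(t)$ be the probability that the excursion of $b$ ends at $t\in R\cup\{\dagger\}$, and let $G_{b,j}$ be its expected reward to agent $j$. Then $P_b(\dagger)\ge1/H$ for $b\ne b_0$, and $\sum_bx_bG_{b,j}\ge v_j$. For each agent, choose a *target bundle* $b_j$ with
$$x_{b_j}G_{b_j,j}\ge v_j/(2n).\tag{4}$$

Bundle $b$ has an edge $e=(b,t)$ whenever $P_b(t)>0$. There are at most $Q=2n^2$ edges, and $F(b,t)=x_bP_b(t)$ is a unit flow from $o$ to $\dagger$. Decompose it into at most $Q$ paths and cycles. Let $w(e)$ be the largest weight of one that contains $e$. Then
$$F(e)/Q\le w(e)\le F(e).\tag{5}$$

**Step 2 (admissible scalings).** A *scaling* assigns a number $c_b\in(0,1]$ to each bundle, with $c_{b_0}=1$. It defines edge weights $f_c(b,t)=c_bw(b,t)$ and loads $y_b=c_bx_b$.

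The *width* $h_c(s)$ is the maximum, over paths from $o$ to $s$, of the smallest weight on the path. It is positive on $R$, and we set $h_c(o)=\infty$. For $\mu\ge1$, put
$$\psi_\mu(s)=\Big(\sum_{b\in B_s}y_b^{1/\mu}\Big)^\mu.$$
Call $c$ *$(Z,\mu)$-admissible* if the following hold at every $s\in R$.

- **(A1)** Every edge $e$ out of $s$ with $f_c(e)>h_c(s)$ has a supporting cycle.
- **(A2)** For distinct $b,b'\in B_s$, we have $(y_by_{b'})^{1/m}\,\psi_\mu(s)^{1-2/m}\le Z\,h_c(s)$.

We claim that $c\equiv1$ is $(Z_0,1)$-admissible, where $Z_0=Q^2H$.

For (A1), the path or cycle defining $w(e)$ has $w\ge w(e)$ on all its edges. If it is a cycle, it supports $e$. If it is a path, then $h_1(s)\ge w(e)$.

For (A2), let $C=\{t\in R:h_1(t)\le h_1(s)\}$. Every edge entering $C$ has $w\le h_1(s)$, since otherwise its head would have width greater than $h_1(s)$. By (5), the $F$-flow into $C$ is at most $Q^2h_1(s)$. The flow out of $C$ is at least $\sum_{b\in B_s}x_bP_b(\dagger)\ge\psi_1(s)/H$. Hence $\psi_1(s)\le Z_0h_1(s)$, which implies (A2).

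Our goal is a $(1,m)$-admissible scaling that retains enough of the target bundles.

**Step 3 (the tree of traps).** Fix a $(Z,\mu)$-admissible $c$, and write $f,h$ for $f_c,h_c$.

Two states of $R$ are equivalent if they have the same width and can reach each other through edges heavier than that width. We call the classes *traps*, and write $h(T)$ for the common width in $T$. A trap may be a single state.

Let $\Gamma_T$ consist of the states and bundles of $T$, keeping only the edges of weight greater than $h(T)$. By (A1), each such edge has a supporting cycle. All vertices of this cycle have width at least $h(T)$. None has larger width, since the cycle would transmit a larger width to $T$. The cycle therefore lies in $\Gamma_T$, and Lemma A.2 applies to $\Gamma_T$.

Now arrange the traps in a tree rooted at $o$. Start with $X=\{o\}$. Choose a heaviest edge $e$ from $X$ to $R\setminus X$, add the trap $T$ containing its head to $X$, and repeat. We call $e$ the *entry edge* of $T$ and denote its bundle by $b(T)$. The parent of $T$ is the trap, or source, containing the tail of $e$.

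At each stage, every state of $R\setminus X$ has width at most $f(e)$. Moreover, widths in $X$ are at least those in $R\setminus X$. This holds initially, and it persists because the head of $e$ has width at least $\min\{h(\text{tail}),f(e)\}$, hence the largest width in $R\setminus X$. Consequently,
$$f(e)\ge h(T),\qquad h(\text{parent of }T)\ge h(T).\tag{6}$$

Attach each agent $j$ as a leaf below the trap or source containing $b_j$, and set $b(j)=b_j$. Let $\mathcal T$ be the union of the paths from $o$ to the agents. It has exactly $n$ leaves. For each child $\kappa$ of a trap $T$ in $\mathcal T$, let $D_\kappa$ be the set given by Lemma A.2 for $\Gamma_T$ and $b(\kappa)$.

**Step 4 (a general deformation).** Choose a number $\bar\tau_T\ge0$ for every trap, and a number $\tau_\kappa\ge0$ for every child of a trap in $\mathcal T$. For a bundle $b$ in $T$, define its local rate
$$\tau_b=\min\big(\{\bar\tau_T\}\cup\{\tau_\kappa:\ \kappa\text{ a child of }T\text{ in }\mathcal T,\ b\in D_\kappa\}\big).$$
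Going down the tree of all traps, set
$$\sigma_{b_0}=0,\qquad\ell_T=\sigma_{b(T)},\qquad\sigma_b=\ell_T+\tau_b\quad\text{for }b\text{ in }T.$$
Since $b(\kappa)\in D_\kappa$, the rate $\sigma_{b_j}$ is at most the sum of the $\tau_\kappa$ along the path to $j$.

Let $c'_b=c_b\exp(-\varepsilon\sigma_b)$. Take $\varepsilon>0$ so small that $f(e)>f(e')$ implies $f_{c'}(e)>f(e')$ for all edges $e,e'$. We show two things.

*Widths.* For $s\in T$,
$$h_{c'}(s)\ge\exp(-\varepsilon\ell_T)\,h(T).\tag{7}$$
We argue down the tree, along which $\ell$ is nondecreasing. By (6) and induction, both the new weight of the entry edge and the new width of its tail are at least the right side of (7). Since $h(T)$ is itself an edge weight, the edges of $\Gamma_T$ remain heavier than $h(T)$. They carry the bound to all of $T$.

*Condition (A1).* Let $e$ belong to a bundle $b$ at $s\in T$. If $f(e)\le h(T)$, then $\sigma_b\ge\ell_T$ and (7) give $f_{c'}(e)\le h_{c'}(s)$.

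Otherwise $e$ lies in $\Gamma_T$. It then has a supporting cycle in $\Gamma_T$ on which every edge of weight exactly $f(e)$ has local rate at most $\tau_b$. Indeed, any supporting cycle works if $\tau_b=\bar\tau_T$. If $\tau_b=\tau_\kappa$ with $b\in D_\kappa$, use the cycle from Lemma A.2. By the choice of $\varepsilon$, this cycle still supports $e$ under $c'$. Hence $c'$ satisfies (A1).

**Step 5 (two moves).** We apply Step 4 with two choices of rates.

*Move I: decreasing $Z$.* Take any schedule on $\mathcal T$, and put $\xi_T=0$ for traps outside $\mathcal T$. Let $\tau_\kappa$ be the toll of the edge to $\kappa$, and let $\bar\tau_T=1+(m-1)\xi_T$. Then $\sigma_{b_j}\le\lambda_j$.

At a state of $T$, all local rates equal $1-\xi_T+m\xi_T$, except possibly one that equals $1-\xi_T$. For distinct bundles $b,b'$ at that state,
$$\frac{\tau_b+\tau_{b'}}m+\Big(1-\frac2m\Big)(1-\xi_T)\ge1.$$
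The left side of (A2) is thus multiplied by at most $\exp(-\varepsilon(\ell_T+1))$. By (7), $c'$ is $(Z\exp(-\varepsilon),\mu)$-admissible.

*Move II: increasing $\mu$.* Let $n_\kappa$ count the leaves in the subtree of $\mathcal T$ rooted at $\kappa$. Choose
$$\exp(-\bar\tau_T)=\frac1{n^2},\qquad\exp(-\tau_\kappa)=\Big(1-\frac1n\Big)\frac{n_\kappa}{n_T}\quad\text{for children }\kappa\text{ of }T.$$
A path contains at most $n-1$ traps, so
$$\sigma_{b_j}\le\ln n+(n-1)\ln\frac n{n-1}\le1+\ln n.$$
Each $D_\kappa$ has at most one bundle at a given state $s$, and $|B_s|\le n$. Therefore $\sum_{b\in B_s}\exp(-\tau_b)\le\frac1n+(1-\frac1n)=1$. Hölder's inequality gives
$$\Big(\sum_{b\in B_s}\big(y_b\exp(-\varepsilon\tau_b)\big)^{1/(\mu+\varepsilon)}\Big)^{\mu+\varepsilon}\le\psi_\mu(s)\Big(\sum_{b\in B_s}\exp(-\tau_b)\Big)^\varepsilon\le\psi_\mu(s).$$
On passing from $(c,\mu)$ to $(c',\mu+\varepsilon)$, the left side of (A2) is thus multiplied by at most $\exp(-\varepsilon\ell_T)$. By (7), $c'$ is $(Z,\mu+\varepsilon)$-admissible.

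In both moves, local rates are at most $n$, so $0\le\sigma_b\le n^2$.

**Step 6 (continuation).** For part (a), let $\theta=\theta_\infty$ and $\Phi(c)=\max_j\ln(1/c_{b_j})$. For part (b), let $\theta=\theta_1$ and $\Phi(c)=\frac1n\sum_j\ln(1/c_{b_j})$.

Consider the triples $(c,\zeta,\mu)$ with $\zeta\in[0,\ln Z_0]$ and $\mu\in[1,m]$ such that

- $c$ is $(Z_0\exp(-\zeta),\mu)$-admissible,
- $c_b\ge\exp(-n^2(\zeta+\mu-1))$ for all $b$,
- $\Phi(c)\le\theta\zeta+(\mu-1)(1+\ln n)$.

This set contains $(1,0,1)$ by Step 2. It is compact, because the second condition keeps $c$ away from zero, widths are continuous in $c$, and (A1) is, for each edge, a finite union of closed conditions.

Take a triple maximizing $\zeta+\mu$. If $\zeta<\ln Z_0$, Move I with the schedule from Lemma 3.1(a) increases $\zeta$ within the set. If $\mu<m$, Move II increases $\mu$ within the set. Neither is possible, so there is a $(1,m)$-admissible scaling with
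$$\exp\Phi(c)\le(4n^4H)^\theta(\mathrm en)^{m-1}.\tag{8}$$

**Step 7 (the independent policy).** At $s\in R$, each acting agent independently draws $b\in B_s$ with probability $p_b=(y_b/\psi_m(s))^{1/m}$ and plays its own component of $b$. At other states of positive occupancy, the agents play the unique joint action used by $x$. Elsewhere they play any fixed action. This policy lies in $\Pi_{\rm ind}$.

Stop the process whenever the draws disagree, which can only decrease returns. At $s$, all agents draw $b$ with probability $y_b/\psi_m(s)$. Write the probability of disagreement as $g_s/\psi_m(s)$. A union bound and (A2) give
$$g_s\le(m-1)\,\psi_m(s)\sum_{b\ne b'}p_bp_{b'}\le n^3h_c(s).\tag{9}$$

Let $u_s\psi_m(s)$ be the expected number of visits to $s$ in the stopped process, and put $u_o=1$. Write $F_c(b,t)=c_bF(b,t)$. An edge $e$ with tail $s$ is traversed $u_sF_c(e)$ times in expectation. The process is stopped by a disagreement at $s$ with probability $u_sg_s$.

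For a nonempty $C\subseteq R$, define
$$I(C)=\sum_{e\text{ enters }C}F_c(e),\qquad O(C)=\sum_{e\text{ leaves }C}F_c(e)+\sum_{s\in C}g_s.$$
Every path from $o$ to $s\in C$ enters $C$, so $0<h_c(s)\le I(C)$.

If $e$ leaves $C$ from $s$, then either $f_c(e)\le h_c(s)$, or a supporting cycle of $e$ re-enters $C$. In both cases $f_c(e)\le I(C)$. By (5) and (9),
$$O(C)\le(Q^2+n^4)\,I(C)=5n^4I(C).$$

Each entry into $C$ is followed by exactly one exit or disagreement. Taking expectations gives
$$\Big(\min_{t\in\{o\}\cup(R\setminus C)}u_t\Big)I(C)\le\Big(\max_{s\in C}u_s\Big)O(C).$$
Start from $C=R$ and repeatedly remove a state with largest $u_s$. This shows that $u_s\ge(5n^4)^{-(n-1)}$ for all $s\in R$.

The excursion of a bundle $b$ located at $s$ is run $u_sc_bx_b$ times in expectation. By (4),
$$V_j\ge\eta_jv_j,\qquad\eta_j=\frac{c_{b_j}}{2n\,(5n^4)^{n-1}}\in(0,1].$$
Finally, use (8) with $\theta\le n-1$ and $m\le n$. The minimum of the $\eta_j$ in case (a), and their geometric mean in case (b), is at least
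$$\frac{H^{-\theta}}{2n\,(20\,\mathrm e\,n^9)^{n-1}}\ge\frac{H^{-\theta}}{(2n)^{9n}}.\qquad∎$$

### B.5 Proof of Theorem 3.5

**I. Upper bounds for $\alpha\ge1$.** Apply Theorem 3.4 to an optimal correlated policy. If $V_j\ge\eta_jv_j$ with $\eta_j\le1$, then $\nu+V_j\ge\eta_j(\nu+v_j)$. Part (b) gives the bound for $\alpha=1$. Part (a) gives the bound for $\alpha>1$, since $\mathsf M_\alpha$ is monotone and homogeneous.

**II. Lower bounds for $\alpha\ge1$.** Take $\star=1$ if $\alpha=1$, and $\star=\infty$ otherwise. Use the tree and weights of Lemma 3.1(b), and fix $\delta\in(0,1)$.

For $\alpha=1$, let all $r_j=1$. For $\alpha>1$, choose $r_j\in(0,1]$ so that $M_j^{1-\alpha}$ is proportional to $\omega_j$. In both cases, for any schedule, the ratio
$$\mathsf M_\alpha\big((M_jL^{-\lambda_j})_j\big)\big/\mathsf M_\alpha\big((M_j)_j\big)$$
is the $\omega$-weighted power mean of order $1-\alpha\le0$ of the numbers $L^{-\lambda_j}$. It is at most their weighted geometric mean, which is $L^{-\sum_j\omega_j\lambda_j}\le L^{-\theta_\star}$.

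Choose $\nu=\delta L^{-mn}\min_jM_j$. Since $\lambda_j\le mn$, Lemma 3.3 shows that every independent policy has $\nu+V_j\le(1+\delta)M_jL^{-\lambda_j}$ for some schedule. The correlated policy of that lemma has welfare at least $\mathsf M_\alpha((M_j)_j)/n$. Hence
$$\mathrm{PoI}_\alpha(n,m,H)\ge\frac{L^{\theta_\star}}{n(1+\delta)}.$$
Letting $\delta\to0$ gives $L\to H$ and proves the bound.

**III. The case $\alpha<1$.** For positive $u$,
$$n^{-1/(1-\alpha)}\sum_ju_j\le\mathsf M_\alpha(u)\le\frac1n\sum_ju_j.$$
A deterministic policy maximizing $\sum_j(\nu+V_j)$ therefore loses at most a factor $n^{\alpha/(1-\alpha)}$.

Conversely, fix $\nu$ and take the game of Lemma A.3. As $H\to\infty$, every independent policy has $W\le(n^{-1/(1-\alpha)}+o(1))H$, while the optimum is at least $H/n$. This gives the stated limit. ∎

### B.6 Proof of Corollaries 4.1 and 4.2

**Corollary 4.1.** The upper bound follows from Theorem 3.5 and $\theta_\infty\le n-1$.

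For the lower bound, end the game of Lemma A.3 after one step, with $m=n$. This is the normal-form example of [4]. Correlation gives each agent $1/n$. Under independent play, the geometric mean of the returns is $\prod_i(\prod_j\pi^i(j))^{1/n}\le n^{-n}$. Since $\mathsf M_\alpha\le\mathsf M_1$, letting $\nu\to0$ gives $\mathrm{PoI}_\alpha\ge n^{n-1}$.

Theorem 3.5 also gives $\mathrm{PoI}_\alpha\ge H^{n/2}/n$, because $\theta_\infty\ge\theta_1\ge n/2$. Averaging the logarithms with weights $2/3$ and $1/3$ yields
$$\ln\mathrm{PoI}_\alpha\ge\frac{2n-3}3\ln n+\frac n6\ln H\ge\frac n6\ln(nH).$$
At $H=2$, the bound $n^{n-1}$ forces any replacement for $K$ to be at least $(n/2)^{n-1}$. ∎

**Corollary 4.2.** (a) Use the tree for $\theta_\infty$ with $\delta=1/H$ and all $r_j=1$. Then $L=H/(1+\gamma)\ge H/2$ and $\gamma\delta L=\gamma/(1+\gamma)\in[1/3,1]$. Thus $3^{1-n}H\le M_j\le H$. Every schedule has some $\lambda_j\ge\theta_\infty$, so Lemma 3.3 gives the claim.

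(b) The upper bound follows from Theorem 3.5 and $\nu\le W\le\nu+H$. For the lower bound, use $\mathsf M_\alpha(u)\le n^{1/(\alpha-1)}\min_ju_j$ in the game of (a). Up to a factor depending on $n$ and $\alpha$, the ratio is at least
$$\frac{\nu+H}{\nu+H^{1-\theta_\infty}}\ge\frac12\min\{1+H/\nu,\ H^{\theta_\infty}\}.$$

(c) Let $M\le H$ be the largest return that any one agent can obtain. The optimal welfare is at most $\nu+M$. A deterministic policy attaining $M$ has $W\ge(\nu+M)^{1/n}\nu^{1-1/n}$. The ratio is therefore at most $(1+H/\nu)^{1-1/n}$. In the game of Lemma A.3, it is at least
$$\frac{\nu+H/n}{(\nu+H)^{1/n}(\nu+1/2)^{1-1/n}}=\Omega(H^{1-1/n}).\qquad∎$$
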